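# Resilient Navigation on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that cycles do not lower the order of the noise threshold for search with permanently corrupted advice. An agent looks for a goal at distance $d$ in an unknown graph of maximum degree $\Delta$. Each vertex recommends an edge on a shortest path, except that, independently with probability $q$, its recommendation is replaced once and for all by a random one. Boczkowski, Feige, Korman and Rodeh located the threshold for efficient search on trees at $q\approx 1/\sqrt\Delta$, and left general graphs open. We give a deterministic agent that reaches the goal on every graph in at most $(1+Cq\Delta)d$ expected moves whenever $q\le c/\sqrt\Delta$, where $c$ and $C$ are absolute constants. Both (1) the range of $q$ and (2) the overhead $q\Delta d$ are optimal up to constant factors. The agent never writes off a non-greedy action, and the result comes from how it distributes weight among these actions.

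## 1 Introduction

An agent that misreads a state may well misread it in the same way at every visit. Such errors are not averaged away by repetition, and a single one can hold a greedy agent in a loop forever. Åslund, El Mhamdi, Guerraoui and Maurer [1] studied this situation in their *infected* Markov decision processes. They drew two conclusions: (1) the agent must remain non-greedy, even in the limit, and (2) its resilience depends on how the non-greed is distributed over the actions. In this paper, we solve a problem on graph search in which these two principles have analogues.

Picture a courier in an unfamiliar city, where every junction has a sign pointing to the station and a few signs have been twisted. In a city without cycles, a wrong turn soon reveals itself, since the next intact sign points straight back. In a real city, a wrong turn may be followed by a long and encouraging sequence of intact signs, which ends at a junction that the courier has already seen. There may also be many routes that are equally good. A courier who keeps trying all of them wastes time, while one who abandons them may lose the only way forward.

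**Previous work.** The model is due to Boczkowski, Feige, Korman and Rodeh [2]. On trees, they achieved $O(d\sqrt\Delta)$ expected moves below a threshold of order $1/\sqrt\Delta$, and proved that every algorithm needs exponentially many moves above it. They asked for efficient algorithms on general graphs. Their method compares two vertices through the unique path between them, and their later work on queries [3] also concerns trees.

The same authors analysed *probabilistic following*, a rule suggested by a study of ants [4]. This is the $\epsilon$-greedy policy with constant $\epsilon$. They conjectured that it is efficient on all graphs when $q<c/\Delta$. We do not address that conjecture. The rule takes exponential time on trees once $q>C/\Delta$ [2], so it cannot reach the range treated here.

Search with a bounded number of adversarial liars is studied in [5, 6]. Noisy search on general graphs is studied in [7], where the graph is known and each query has fresh noise. To our knowledge, no published algorithm for general graphs has linear expected cost when $q$ is of larger order than $1/\Delta$.

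We borrow several ideas. From [1] we take the vocabulary of non-greed, but no theorem, and we use weights as priorities instead of probabilities. Best-first search that rewards length and penalises disagreement comes from sequential decoding [8, 9], and the tree algorithm of [2] is also best-first. That a record position has an unexplored environment ahead of it underlies regeneration arguments for random walks [10].

**Contributions.** We determine the threshold for general graphs, up to a constant factor, in six steps. After recalling the model in Section 2, we describe in Section 3 an agent that alternates greedy runs with non-greedy moves. In Section 4, we distribute its non-greed. In Section 5, we introduce a potential that measures the work still to be done. In Section 6, we bound the effect of a run that makes progress, and in Section 7, we show that the remaining exploration pays for itself. In Section 8, we obtain the main theorem. Section 9 discusses its limits. The proofs are in Supplementary Material A–F.

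## 2 Background

**Definition 2.1.** (Infected graph) Take a finite, connected, simple, undirected graph of maximum degree at most $\Delta$, with a *start* $s$ and a *goal* $\tau\neq s$. The *level* of $v$ is $\ell(v)=\operatorname{dist}(v,\tau)$, and $d=\ell(s)$. For every $v\ne\tau$, fix any neighbour $v^\star$ of level $\ell(v)-1$. Each $v\neq\tau$ is then independently *faulty* with probability $q$, and *sound* otherwise. Its *advice* is $v^\star$ if it is sound, and an independent uniformly random neighbour if it is faulty. The advice never changes.

The agent initially knows only $\Delta$. At a vertex, it sees the incident edges, the edge by which it arrived, the advised edge, and whether the vertex is $\tau$. It recognises vertices that it has already visited, which we call *discovered*. We write $T$ for the number of edge traversals until it reaches $\tau$.

*Remark.* In the analysis, we reveal the status and advice of a vertex just after the first arrival there. They are independent of the history up to that arrival. Following the advice lowers the level by one at a sound vertex, and raises it by at most one at a faulty vertex.

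The following lower bounds are essentially those of [2]. Short proofs are in Supplementary Material A.

**Proposition 2.1.** *For every $\Delta\ge3$, $d\geq1$, $q\in[0,1]$ and every randomised agent, there is an infected tree on which*
$$\mathbb E T\ge\max\Big\{\big(1+q(\Delta-2)\big)d,\ \tfrac12\big(q^2(\Delta-1)\big)^d\Big\}.$$

## 3 Persistent non-greed

The discovered vertices form a tree rooted at $s$, in which the parent of a vertex is the one from which it was first entered. Each edge at a discovered vertex $u$ is an *exit* of $u$, initially unused. Let $n(u)$ be the number of unused exits of $u$. We call $u$ *active* if $n(u)\ge1$.

**Definition 3.1.** (Run) In a *run from $u$*, the agent takes an unused exit of $u$ and marks it as used for $u$. It then follows the advice for as long as it keeps arriving at new vertices. If it reaches $\tau$, it stops. If it reaches a discovered vertex, possibly one of the same run, it steps back and the run ends.

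Denote the new vertices by $v_1,\dots,v_n$, where $n\ge0$. The run is *long* if $n\ge8$. If the last new vertex advises the second to last, the second to last is *suspicious*.

*Remark.* Two sound vertices cannot advise each other. Hence a suspicious vertex is faulty or is followed by a faulty vertex.

Each discovered vertex $v$ will have a positive *score* $\sigma(v)$, and the next run always starts from an active vertex of highest score. Thus a non-greedy action can be postponed, but is never discarded.

## 4 The distribution of non-greed

Let $\eta=2^{-12}$. Since $\Delta$ is only an upper bound, we may increase it by at most an absolute factor so that
$$\Delta=B^8,$$
where $B$ is a power of two exceeding a large absolute constant. Define the *weight* of a vertex by
$$\xi(v)=\begin{cases}\Delta^{-1/2}&\text{if $v$ is suspicious,}\\ \min\{\Delta^{-1/2},\ \eta\,2^{-\lceil\log_2\deg v\rceil}\}&\text{otherwise.}\end{cases}$$
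Define the *bonus* by $B_i=1$ for $i<8$ and $B_i=B$ for $i\ge8$.

**Definition 4.1.** (The agent) The agent first follows the advice from $s$, ending as in Definition 3.1. The vertices of this *opening run* are numbered $v_8=s,v_9,\dots$, and are scored by step 3 below with $\sigma=1$. It then repeats the following *round* until it reaches $\tau$.

1. Let $\sigma$ be the highest score of an active vertex. Climb to the nearest ancestor, possibly the current vertex, whose subtree contains an active vertex of score $\sigma$. Descend to such a vertex $u$.
2. Make a run from $u$.
3. Give each new vertex $v_i$ the score $\sigma(v_i)=2^iB_i\,\xi(v_i)\,\sigma$.
4. If the run was long and $u$ has not yet been demoted, *demote* $u$ by dividing its score by $B^2$.

*Remark.* All scores are powers of two. Remaining ties are broken by any fixed rule.

The factor $2^i$ lets old alternatives fade as the agent advances. The bonus speeds this up after a cluster of faults has been passed. Demotion prevents many exits of one vertex from collecting the bonus at full score.

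## 5 Accounting for non-greed

From now on, $q\le c/\sqrt\Delta$ for a sufficiently small absolute constant $c\le\eta$. The letter $C$ denotes absolute constants, independent of $B$ and $c$. Put
$$\delta=\frac1{\log_2\Delta},\qquad \alpha=1+\delta,\qquad \kappa=2^{1+\delta/2},\qquad \varphi(x)=\min\{x,x^\alpha\}.$$
For large $B$, we have $\kappa\le3$, $\alpha\le3/2$ and $1/\delta\le B$. Moreover,
$$\rho:=\frac2\kappa=\frac{\kappa}{2^\alpha}\le1-\frac\delta4,\qquad \frac\eta\Delta\le\xi(v)\le B^{-4},\qquad \xi(v)^{-\alpha}\le\frac4{\xi(v)},\qquad B^\alpha\le2B.\tag{1}$$

Between rounds, let $j$ be the lowest discovered level. Let $m$ be the number of discovered vertices of that level, and $z$ the first of them. All $m$ are faulty, since a sound one would have led lower. The exit from $z$ to $z^\star$ is unused, so $z$ is active. The next round therefore has
$$\sigma\ge\theta:=\sigma(z).$$
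In particular, the agent always has a round to play. It reaches $\tau$ because there are finitely many exits. It does not know $j$, $m$ or $z$.

To pay for travel inside the tree, we give each vertex a *credit* $b(v)$. A new vertex starts with $b(v_i)=2^i\sigma$. At the beginning of a round, every credit is replaced by $\min\{b(v),\sigma\}$. Whenever step 1 descends the tree edge into $v$, the credit $b(v)$ is halved.

**Definition 5.1.** (Potential) Let $w(v)=0$ if $v$ is inactive. For active $v$, let $w(v)=n(v)+B^2$ before demotion and $w(v)=B^2n(v)$ afterwards. The *contribution of $v$ at $(j,\theta)$* is
$$\kappa^{\ell(v)-j}\Big[w(v)\,\varphi\big(\sigma(v)/\theta\big)+\eta\,\varphi\big(b(v)/\theta\big)\Big].$$
Let $\Phi$ be the sum of the contributions of all discovered vertices, and let
$$\Psi=2^m\big(1+n(z)/\Delta\big)\Phi .$$
Once $\tau$ is reached, we set $j=0$ and $\Psi=0$.

The two branches of $\varphi$ match the two expressions for $\rho$ in (1). The linear branch makes exploration above the lowest level contract. The other branch makes old vertices fade when that level falls.

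The first lemma is proved in Supplementary Material B.

**Lemma 5.1.** *If step 1 descends $r$ tree edges, then the value $\Phi_0$ of $\Phi$ after step 1 satisfies $\Phi_0\le\Phi-\eta r/2$.*

## 6 Progress and traps

For $1\le k\le d$, let $M_k$ be the number of faulty vertices of level $k$ discovered before any vertex of level $k-1$. Put $M_{d+1}=0$. The first sound vertex of level $k$ leads to level $k-1$ at once. Hence, given the history at the first arrival at level $k$,
$$\mathbb E M_k\le \frac q{1-q}\le2q.\tag{2}$$

The next lemma describes how a run can end after setting a record. The three lemmas of this section are proved in Supplementary Material C and D.

**Lemma 6.1.** *Condition on the history at the arrival at $y$, the first discovered vertex of a level $k$ with $1\le k\le d$. Let $\mathcal E$ be the event that the current run does not reach level $k-1$. Let $f$ be the number of faulty vertices of the run from $y$ onwards. Then*
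$$\mathbb E\big[144^f\,\xi(y)^{-\alpha}\,\mathbf 1_{\mathcal E}\big]\le Cq\sqrt\Delta\,(M_{k+1}+1).$$

Now fix a round, and use primes for values at its end. The run *crosses* if it reaches level $j-1$. Its *upper* vertices are those that precede the first vertex of that level. If it does not cross, all its new vertices are upper. Let $L$ be the event that there are at least eight upper vertices, and define
$$F=\kappa^{\ell(u)-j}\frac\sigma\theta\ge1,\qquad g_i=2^i\kappa^{\ell(v_i)-j}\frac\sigma\theta,$$
$$U=\sum_{v_i\text{ upper}}g_iB_i\Big(3\eta+2\sqrt\Delta\,\mathbf 1\{v_i\text{ faulty}\}\Big),\qquad Y=\Phi_0-F-(B^2-1)F\mathbf 1_L+U.$$
We call a vertex *early* if it was discovered before the round or is upper, with one exception: the last upper vertex of a crossing run is not early.

**Lemma 6.2.** *At the end of the round, the early vertices contribute at most $Y$ in total at the old pair $(j,\theta)$.*

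**Lemma 6.3.** *Given the history at the moment when a run crosses,*
$$\mathbb E\Psi'\le 2^{M_j-1}Y+Cq\Delta\big(BM_j+\mathbb E[j-j']\big).$$
*After the opening run, $\mathbb E\Psi\le Cq\Delta d$.*

## 7 Exploration pays for itself

Two dangers remain. Runs that make no progress may create more potential than they use up. In addition, $z$ itself may be demoted by a long run that never gets below it. The following lemma controls both, and is proved in Supplementary Material E.

**Lemma 7.1.** *Let $n_{\rm up}$ be the number of upper vertices of a round. Given the history at the beginning of the round,*
$$\mathbb E\Psi'+\frac\eta2\,\mathbb E[r+1+n_{\rm up}]\le\Psi+Cq\Delta\,\mathbb E\big[\mathbf 1_{\rm cross}(BM_j+j-j')\big].$$

## 8 Resilient navigation

Summing Lemma 7.1 over the rounds gives our main result. The calculation is in Supplementary Material F.

**Theorem 8.1.** *There are absolute constants $c,C>0$ with the following property. For every $\Delta$, there is a deterministic agent such that, on every infected graph of maximum degree at most $\Delta$ with $q\le c/\sqrt\Delta$,*
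$$\mathbb E T\le(1+Cq\Delta)\,d=O(d\sqrt\Delta).$$
*The agent does not know the graph, its size, $d$ or $q$.*

Together with Proposition 2.1, this determines the order of the threshold and of the cost below it.

**Corollary 8.1.1.** *Let $\Delta\ge3$. Over graphs of maximum degree at most $\Delta$, the optimal worst-case expected number of moves is (1) $d+\Theta(q\Delta d)$ if $q\le c/\sqrt\Delta$, and (2) at least exponential in $d$ if $q>1/\sqrt{\Delta-1}$.*

## 9 Concluding remarks

A suitable distribution of persistent non-greed tolerates, on every graph, the same order of permanent noise as the best algorithm does on trees.

Several questions remain. Our constant $c$ is very small, and we do not know whether the leading constant of the threshold is the same for graphs as for trees. Our agent remembers everything it has discovered, and it would be interesting to know how much memory is needed. Finally, we use the uniformity of faulty advice only once, to show in Lemma 6.1 that it seldom points to a discovered vertex. Some such assumption is necessary: if an adversary fixes the faulty advice in advance, the threshold falls to order $1/\Delta$ even on trees [2].

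## A Lower bounds

*Proof of Proposition 2.1.* Take the tree of depth $d$ rooted at $s$ in which every internal vertex has $\Delta-1$ children. Let $\tau$ be a uniformly random leaf. It suffices to prove both bounds on average over $\tau$.

At a faulty ancestor of $\tau$, the child that leads to $\tau$ is uniform given what the agent has seen. Exploring a wrong child only eliminates that child. The agent therefore enters $(\Delta-2)/2$ wrong children on average, at a cost of at least two moves each. There are $qd$ faulty ancestors on average, which gives the first bound.

Let $A$ be the event that all $d$ proper ancestors of $\tau$ are faulty, so that $\mathbb P(A)=q^d$. Let $Z$ count the leaves whose proper ancestors are all faulty. Then $\mathbb E[Z\mid A]\ge(q(\Delta-1))^d$. On $A$, every sound vertex advises its parent. Hence, given $A$ and the status and advice of all internal vertices, $\tau$ is uniform among these $Z$ leaves. The agent visits at least half of them on average, which gives the second bound. □

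## B Travel

*Proof of Lemma 5.1.* We show that the following invariant holds for each discovered $v\ne s$.

- (a) If the agent is in the subtree of $v$, all active vertices outside it have score at most $2b(v)$.
- (b) If the agent is outside that subtree, all active vertices inside it have score at most $b(v)$.

For a new vertex $v_i$, the agent ends the run inside its subtree. The active scores outside are at most $\max\{\sigma,2^iB\cdot B^{-4}\sigma\}\le b(v_i)$, so (a) holds. For an older vertex, a run adds vertices only on the agent's side, and demotion only lowers a score. Truncating the credits at the highest active score also preserves the invariant.

If the agent climbs out of the subtree of $v$, the active scores inside are below $\sigma$. Being powers of two, they are at most $\sigma/2$, which is at most $b(v)$ by (a). Thus (b) holds.

If the agent descends into the subtree, then $b(v)=\sigma$ by (b) and the truncation. After halving, (a) holds. With $x=\sigma/\theta\ge1$, the halving lowers $\Phi$ by at least $\eta(\varphi(x)-\varphi(x/2))\ge\eta/2$. □

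## C How a record run ends

*Proof of Lemma 6.1.* On $\mathcal E$, the vertex $y$ is faulty. Suppose that the run has $h$ new vertices from $y$ onwards. Their $h$ advised steps start at level $k$ and end at a discovered vertex, whose level is at least $k$. Hence $f\ge h-f$, that is,
$$h\le2f.\tag{3}$$
It follows that $\mathbb P(\mathcal E,\ f=i)\le\binom{2i}{i}q^i\le(4q)^i$. By (1), the outcomes with $f\ge2$ contribute at most
$$\frac{4\Delta}\eta\sum_{i\ge2}(576q)^i\le Cq^2\Delta\le Cq\sqrt\Delta .$$

Suppose that $f=1$ and $h=2$. The vertex after $y$ is sound, so it advises a discovered vertex of level at most $k$. This can only be $y$. Thus $y$ is suspicious, and this case contributes at most $Cq\sqrt\Delta$.

Finally, suppose that $f=h=1$, so that $y$ advises a discovered neighbour. All such neighbours have level $k+1$. At most one of them is sound, because a sound vertex of that level leads to level $k$ at once. The probability of this case is therefore at most $q\min\{1,(M_{k+1}+1)/\deg y\}$. Since $1/\xi(y)\le\sqrt\Delta+2\deg(y)/\eta$, it contributes at most $Cq(\sqrt\Delta+M_{k+1}+1)$. □

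## D The potential after a run

For large $B$ we have $B^2\xi(v)\le B^{-2}\le\eta$. Hence every newly discovered vertex satisfies
$$w(v)\xi(v)+\eta\le3\eta+\sqrt\Delta\,\mathbf 1\{v\text{ suspicious}\}.\tag{4}$$

*Proof of Lemma 6.2.* After step 1, the only old vertex whose contribution changes is $u$. Its exits contribute $w(u)F$ before the run. There are three cases.

- If $u$ was already demoted, its contribution falls by $B^2F$.
- If $u$ is demoted in this round, its exits contribute $(n(u)+B^2)F$ before, and at most $(n(u)-1)F$ afterwards, because $\varphi(x)\le x$. The fall is at least $B^2F$.
- Otherwise, the fall is at least $F$.

On $L$, one of the first two cases applies. The fall is therefore always at least $F+(B^2-1)F\mathbf 1_L$.

By (4) and $\varphi(x)\le x$, an upper vertex $v_i$ contributes at most
$$g_iB_i\big(3\eta+\sqrt\Delta\,\mathbf 1\{v_i\text{ suspicious}\}\big).$$
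A run has at most one suspicious vertex. If this vertex $v_i$ is early, then $v_{i+1}$ is upper and one of the two is faulty. Since $g_iB_i\le2g_{i+1}B_{i+1}$, the sum $U$ covers the suspicious term in either case. □

*Proof of Lemma 6.3.* Let $v_p$ be the first vertex of level $j-1$, and condition on the history at the arrival there. This determines $Y$ and $M_j$, and $M_j\ge m\ge1$.

For $0\le t\le j-2$, let $R_t$ be the event that the run reaches level $j-1-t$. On $R_t$, let $y_t=v_{p_t}$ be its first vertex of that level, so that $p_t\ge p+t$. Let $\mathcal E_t\subseteq R_t$ be the event that the run gets no lower. If no $\mathcal E_t$ occurs, the goal is reached and $\Psi'=0$.

On $\mathcal E_t$, write $\xi=\xi(y_t)$, and let $f$ count the faulty vertices from $y_t$ onwards. Then
$$j'=j-1-t,\qquad \theta'=2^{p_t}B_{p_t}\xi\sigma,\qquad \Psi'\le2^{f+1}\Phi',$$
where the last bound holds because $m'\le f$. Note that $B_{p_t}=B$ when $t\ge7$.

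*Early vertices.* All their active scores and all their credits are at most $\theta_1:=2^p\sigma$, and $\theta_1\ge\theta$. For $x\le\theta_1$,
$$\varphi(x/\theta')\le(x/\theta')^\alpha=(\theta_1/\theta')^\alpha\varphi(x/\theta_1)\le(\theta_1/\theta')^\alpha\varphi(x/\theta).$$
By Lemma 6.2, their contribution at $(j',\theta')$ is at most
$$\kappa^{t+1}(\theta_1/\theta')^\alpha\,Y\le3\rho^tB^{-\mathbf 1\{t\ge7\}}\xi^{-\alpha}Y.\tag{5}$$

*Other vertices.* By (4) and $\varphi(x)\le x^\alpha$, a new vertex $v_i$ contributes at most
$$B^{\alpha\mathbf 1\{t<7\}}\xi^{-\alpha}\cdot\kappa^{\ell(v_i)-j'}2^{\alpha(i-p_t)}\big(3\eta+\sqrt\Delta\,\mathbf 1\{v_i\text{ suspicious}\}\big).$$
We sum the factor after the dot. A vertex with $i\le p_t-2$ is not suspicious and has $\ell(v_i)-j'\le p_t-i$. These vertices give at most $3\eta\sum_{h\geq 0}\rho^h\le12\eta/\delta\le\sqrt\Delta$.

By (3), there are at most $2f+1\le3^f$ remaining vertices. Each has $\ell(v_i)-j'\le f$ and $i-p_t\le2f$, so each gives at most $3^f8^f\cdot2\sqrt\Delta$. The vertices that are not early therefore contribute at most
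$$6B^{\mathbf 1\{t<7\}}\,72^f\sqrt\Delta\;\xi^{-\alpha}.\tag{6}$$

*Summation.* Put $\mu_t=\mathbb E[(M_{j-t}+1)\mathbf 1_{R_t}]$. Multiply (5) and (6) by $2^{f+1}$, and apply Lemma 6.1 at the arrival at $y_t$. This gives
$$\mathbb E\Psi'\le Cq\sqrt\Delta\;Y\sum_t\rho^tB^{-\mathbf 1\{t\ge7\}}\mu_t+Cq\Delta\sum_tB^{\mathbf 1\{t<7\}}\mu_t .$$
We have $\mu_0\le M_j+1$. For $t\ge1$, inequality (2) gives $\mu_t\le2\,\mathbb P(R_{t-1})$. Also, $\sum_t\mathbb P(R_t)\le\mathbb E[j-j']$.

The first sum is thus at most $M_j+13+8/(\delta B)\le C2^{M_j}$. Since $q\sqrt\Delta\le c$, the first term is at most $2^{M_j-1}Y$ for small $c$. The second sum is at most $CBM_j+2\,\mathbb E[j-j']$. This proves the first claim.

The opening run has no early vertices, and all its vertices have the same bonus. Hence (6) holds for it without the factor $B$. Summing over its possible lowest levels, Lemma 6.1 and (2) give
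$$\mathbb E\Psi\le Cq\Delta\sum_{k=1}^d\mathbb E[M_{k+1}+1]\le Cq\Delta d.\qquad\square$$

## E The drift of the potential

*Proof of Lemma 7.1.* Define $\Lambda$ as a product over the upper vertices of level $j$, with a factor $2$ for each faulty one and a factor $1/2$ for each sound one. Let $\Lambda_i$ be the part of the product coming from $v_1,\dots,v_i$. Each factor has conditional mean at most $2q+1/2\le1$. Thus $(\Lambda_i)$ is a supermartingale, and $\mathbb E\Lambda\le1$.

A sound vertex of level $j$ makes the run cross at once, so there is at most one factor $1/2$. Consequently:

- $\Lambda\ge1/2$ always;
- $2^{m'}=2^m\Lambda$ if the run does not cross;
- $2^{M_j-1}\le2^m\Lambda$ if it crosses.

Let $e=\mathbf 1\{u=z\}$ and $\lambda=1+(n(z)-e)/\Delta\in[1,2]$. If the run does not cross, then $j$ and $z$ are unchanged. So is $\theta$, unless $z$ is demoted. This requires both $e=1$ and $L$, and changing $\theta$ to $\theta/B^2$ multiplies each contribution by at most $B^{2\alpha}\le B^3$. Lemmas 6.2 and 6.3 now give
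$$\mathbb E\Psi'\le2^m\Big(\lambda\,\mathbb E[\Lambda Y]+2eB^3\,\mathbb E[\Lambda Y\mathbf 1_L]\Big)+Cq\Delta\,\mathbb E\big[\mathbf 1_{\rm cross}(BM_j+j-j')\big].\tag{7}$$

*The potential created by the run.* Put
$$H=F\Big(1+\tfrac12(B^2-1)\,\mathbb P(L)\Big)\ge1 .$$
Let $Z_i=\Lambda_{i-1}g_i$ if $v_i$ exists and is upper, and let $Z_i=0$ otherwise. This variable is determined by the history $\mathcal F_i$ just before the status of $v_i$ is revealed. If $v_i$ is sound, then $Z_{i+1}\le\rho Z_i$. If it is faulty, then $Z_{i+1}\le4\kappa Z_i\le12Z_i$. Hence
$$\mathbb E[Z_{i+1}\mid\mathcal F_i]\le(\rho+12q)Z_i\le(1-\delta/8)Z_i.\tag{8}$$
Moreover, $Z_1\le6F$ and $Z_8\le12^8F\mathbf 1_L$.

By the supermartingale property, the $i$th term of $U$, multiplied by $\Lambda$, has conditional mean given $\mathcal F_i$ at most
$$B_iZ_i\big(6\eta+4q\sqrt\Delta\big)\le10\eta B_iZ_i.\tag{9}$$
Summing separately over $i\le7$ and $i\ge8$, we get
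$$\mathbb E[\Lambda U]\le420\eta F+C\,\frac B\delta\,F\,\mathbb P(L)\le\frac H8.\tag{10}$$
Here we used $420\eta<1/8$, and that $1/\delta=8\log_2B$ is negligible compared with $B$ for large $B$.

Since $\Phi_0\ge F$, $\mathbb E\Lambda\le1$ and $\Lambda\ge1/2$, it follows that
$$\mathbb E[\Lambda Y]\le\Phi_0-H+\frac H8.\tag{11}$$

*Demotion of $z$.* Suppose that $e=1$, so that $F=1$. On $L$, we have $\ell(v_1)\le j+1$ and $\ell(v_8)\ge j$. At least three of $v_1,\dots,v_7$ must then be faulty, so $\mathbb P(L)\le35q^3$.

The event $L$ is determined by $\mathcal F_8$. On it, $\Lambda_7\le2^7$, and the first seven terms of $U$ total at most $C\sqrt\Delta$. By (8) and (9), the remaining terms of $\Lambda U$ have conditional mean at most $CB/\delta\le C\sqrt\Delta$. As $Y\le\Phi_0+U$, we obtain, for small $c$,
$$2B^3\,\mathbb E[\Lambda Y\mathbf 1_L]\le Cc^3\Delta^{3/8-3/2}\big(\Phi_0+\sqrt\Delta\big)\le\frac{\Phi_0}\Delta+\frac18.\tag{12}$$

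*Conclusion.* By (11), (12) and Lemma 5.1, the first term on the right of (7) is at most
$$2^m\Big(\big(1+n(z)/\Delta\big)\Phi_0-\frac34H\Big)\le\Psi-\frac{\eta r}2-\frac34H.$$
Every term of $U$ is at least $3\eta$. Hence (10) and $\Lambda\ge1/2$ give $\mathbb En_{\rm up}\le H/(12\eta)$. Therefore $\frac34H\ge\frac\eta2(1+\mathbb En_{\rm up})$, which completes the proof. □

## F Counting the moves

*Proof of Theorem 8.1.* Enlarging $\Delta$ as in Section 4 changes only the constants in the statement. Let $R$ be the number of rounds, which is bounded by twice the number of edges. Each level is crossed once. Summed over all rounds, the terms $\mathbf 1_{\rm cross}M_j$ therefore total at most $\sum_{k=1}^dM_k$, and the terms $j-j'$ total at most $d$.

We sum Lemma 7.1 and use (2), together with the bound for the opening run in Lemma 6.3. Since $Bq\le1$,
$$\mathbb E\Big[R+\sum r+\sum n_{\rm up}\Big]\le Cq\Delta\,(d+2Bqd+d)\le Cq\Delta d.\tag{13}$$

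Next we count the new vertices that are not upper. An advised step from a new vertex lowers the level by at least $1-2q$ in conditional expectation. If a crossing run makes $S$ advised steps after first reaching level $j-1$, optional stopping gives
$$(1-2q)\,\mathbb ES\le\mathbb E[j-1-j'].$$
Such a run has at most $S+1$ new vertices that are not upper, so their expected number is at most $\mathbb E[j-j']/(1-2q)$. In the same way, the opening run discovers on average at most $1/(1-2q)$ vertices other than $s$ per level gained. The total number $D$ of discovered vertices other than $s$ thus satisfies
$$\mathbb ED\le\frac d{1-2q}+\mathbb E\sum n_{\rm up}.\tag{14}$$

Exactly $R$ runs end by stepping onto a discovered vertex and back, which costs $2R$ moves. Of the other moves, $D+\sum r$ go down the tree. The goal has depth at least $d$ in the tree, so at most $D+\sum r-d$ moves go up. By (13) and (14),
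$$\mathbb ET\le2\,\mathbb E\Big[D+\sum r+R\Big]-d\le\frac{2d}{1-2q}-d+Cq\Delta d\le(1+Cq\Delta)\,d.\qquad\square$$
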